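# When Does Tsallis-Smoothed Value Iteration Converge? Resonant Temperatures in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Payoff-based algorithms for zero-sum Markov games smooth their policies with an entropy but leave that entropy out of the value update. The resulting Bellman operator need not be a contraction, and existing guarantees only keep the iterates inside an error band. We ask whether the iterates converge. For Tsallis and Shannon smoothing, we prove geometric convergence to a unique limit unless the temperature lies in one of finitely many explicit windows, indexed by the square submatrices of the advantage matrices. In particular, the iteration converges in every game at all sufficiently low temperatures, with no nondegeneracy assumption. The windows are unavoidable: they can contain cycles, their multiplicative width can be polynomial in the horizon, and their number can be exponential in the number of actions. For log-barrier smoothing, uniqueness can fail at every low temperature.

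## 1. Introduction

Discounted zero-sum Markov games are solved by value iteration because the minimax Bellman operator is a contraction (Shapley, 1953). Players who see only their own payoffs cannot apply this operator. They can instead learn a smoothed best response at each state and back up the payoff it earns. Sayin et al. (2021) and Chen et al. (2023) analyzed such schemes with softmax smoothing. Ouhamma and Kamgarpour (2024) used Tsallis entropy in their algorithm `TBRVI` and obtained polynomial sample complexity under weak reachability.

At a fixed temperature $1/\eta$, these analyses end with an error of order $1/\eta$, usually called a smoothing bias. They do not show that there is a biased limit. A small Nash gap is compatible with policies that keep moving by a constant amount.

**Contraction challenge.** Adding both players' entropies to the backup restores contraction (Cen et al., 2021), but a player does not observe her opponent's entropy. Without this correction, softmax backups can have several fixed points even with one player, as Asadi and Littman (2017) observed numerically.

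**Degeneracy challenge.** With one player and a unique optimal action, lowering the temperature freezes the policy, which makes the backup locally contractive. In a game, equilibria are mixed and may form a continuum. An action of vanishing probability can still determine the opponent's strategy, and a payoff change of order $1/\eta$ can move the policies by a constant.

This leads to the following question:

*At which temperatures does smoothed value iteration converge in a zero-sum Markov game, and to what?*

**Contributions.**

- We associate with each game a finite set of critical values. If $\eta$ is not within an explicit polynomial factor of one of them, the iteration converges geometrically to a unique fixed point (Theorem 3.2). We deduce:
  - a bound on the exceptional set that does not involve the rewards or transitions, and the Nash equilibrium selected as $\eta\to\infty$ (Corollary 3.3);
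  - convergence of the policies of `TBRVI`, with no error floor (Corollary 3.4).
- We show that the polynomial width and the exponential number of the windows are both necessary, and that the result fails for the log-barrier (Theorem 3.5).

## 2. Preliminaries

This section fixes the model and the operator that we study.

**Notations.** For a vector or matrix, $\|\cdot\|$ is the largest absolute entry and $\|\cdot\|_1$ is the sum of the absolute entries. Scalar functions and scalar shifts act entrywise. The minimax value of a matrix $Q$ is $\mathrm{val}(Q)$. The logarithmic measure of a subset of $(0,\infty)$ is its measure under $d\eta/\eta$.

### 2.1. Setting

The game has $S$ states and discount factor $\gamma\in(0,1)$. Player 1 has $m$ actions, player 2 has $n$ actions, and $A=\max\{m,n,2\}$. Player 2 pays $\mathcal R(s,a,b)\in[-1,1]$ to player 1, and the state moves according to a kernel $P$. An MDP is the case $n=1$. For $v\in\mathbb R^S$, define the matrices
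$$\mathcal T(v)(s)_{ab}=\mathcal R(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)\,v(s').$$
The value $v_*$ of the game solves $v_*(s)=\mathrm{val}(\mathcal T(v_*)(s))$. For a stationary policy pair $\pi$, let $q^i_\pi(s,a)$ be the expected discounted payoff of player $i$ when she first plays $a$ at $s$ and $\pi$ is otherwise followed.

The next assumption is used only for learning from samples.

**Assumption 2.1** (Weak reachability). Some stationary policy pair induces an irreducible and aperiodic Markov chain.

For an index $\alpha\in[0,1]$, define the entropy $\mathcal H(x)=\sum_a h(x_a)$ by
$$h'(t)=\int_t^1\tau^{\alpha-2}\,d\tau,$$
with $h(0)=0$ when $\alpha>0$. Up to additive constants on the simplex, $\alpha=1$ gives Shannon entropy, $\alpha=1/2$ gives the entropy $4\sum_a\sqrt{x_a}$ of `TBRVI`, and $\alpha=0$ gives the log-barrier. The smoothed best response $\mathrm{Ts}(q)$ maximizes $\langle x,q\rangle+\mathcal H(x)/\eta$ over the simplex.

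**Definition 2.2.** A *smoothed equilibrium* is a policy pair with $\pi^i(s)=\mathrm{Ts}(q^i_\pi(s,\cdot))$ for all $i$ and $s$.

For $\alpha=1$, this is the Markov version of the logit agent quantal response equilibrium of McKelvey and Palfrey (1998).

### 2.2. The smoothed Bellman operator

For any matrix $Q$, the strictly concave-convex function $x^\top Qy+\mathcal H(x)-\mathcal H(y)$ has a unique saddle point $z(Q)=(x,y)$, which has full support. Put $f(Q)=x^\top Qy$, so that $f(Q+c)=f(Q)+c$ for scalars $c$. Define
$$\mathcal B_\eta(v)(s)=\frac1\eta f\big(\eta\,\mathcal T(v)(s)\big).$$
If $v=\mathcal B_\eta(v)$, then the pair $\pi(s)=z(\eta\mathcal T(v)(s))$ has value function $v$ and is a smoothed equilibrium. Conversely, the value function of a smoothed equilibrium is a fixed point. This correspondence is a bijection.

## 3. Algorithm and convergence

We recall the algorithm and then state our results.

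### 3.1. Algorithm

In episode $t$ of `TBRVI`, player $i$ freezes a value estimate $v^i_t$, with $v_0^i=0$. Starting from a uniform policy and $q^i=0$, she performs $K$ steps. Step $k$ consists of a policy update, one round of play with reward $r_k^i$, and a payoff update:
$$\pi^i(s)\leftarrow\pi^i(s)+\beta_k\big(\mathrm{Ts}(q^i(s))-\pi^i(s)\big)\quad\text{for all }s,$$
$$q^i(s_k,a^i_k)\leftarrow q^i(s_k,a^i_k)+\frac{\beta_k}{c_0}\big(r^i_k+\gamma v^i_t(s_{k+1})-q^i(s_k,a^i_k)\big).$$
Here $\beta_k$ is of order $1/k$ and $c_0$ is a small constant. She ends the episode by setting $v^i_{t+1}(s)=\langle\pi^i_{t,K}(s),q^i_{t,K}(s)\rangle$.

With an exact inner loop, this is the iteration $v_{t+1}=\mathcal B_\eta(v_t)$.

### 3.2. Theoretical statement

The *advantage matrix* at $s$ is $G_s=\mathcal T(v_*)(s)-v_*(s)$. It has value zero. For $\alpha\in(0,1]$, put
$$\rho=\frac{1+\gamma}2,\qquad \Lambda=\Big(\frac{8A}{1-\gamma}\Big)^{20/\alpha}.$$

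**Definition 3.1.** The set of *critical values* of the game is
$$\mathcal C=\big\{\|M^{-1}\| : M\text{ is a nonsingular square submatrix of some }G_s\big\}.$$
We call $\eta$ *resonant* if it lies in a window $[c/\Lambda,\,c\Lambda]$ with $c\in\mathcal C$.

**Theorem 3.2** (Convergence off resonance). *Let $\alpha\in(0,1]$ and let $\eta$ be non-resonant. Then the game has exactly one smoothed equilibrium $\pi_\eta$. Its value function $v_\eta$ satisfies*
$$\|\mathcal B_\eta(v)-v_\eta\|\le\rho\,\|v-v_\eta\|\qquad\text{for all }v\in\mathbb R^S.$$

In an MDP, the critical values are the reciprocals of the nonzero action gaps. In a game, larger submatrices take over this role. They record the payoff scales at which one *mixture* of actions becomes distinguishable from another.

**Corollary 3.3** (Exceptional set and selection). *Let $\alpha\in(0,1]$.*

1. *The resonant set is bounded, and its logarithmic measure is at most $\frac{40}{\alpha}|\mathcal C|\log\frac{8A}{1-\gamma}$. Here $|\mathcal C|\le 4^AS$ in general, and $|\mathcal C|\le AS$ in MDPs and turn-based games.*
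2. *As $\eta\to\infty$, we have $\|v_\eta-v_*\|=o(1/\eta)$. Moreover, $\pi_\eta$ converges to the Nash equilibrium in which, at each $s$, each player uses her optimal strategy of $G_s$ with the largest entropy $\mathcal H$.*

**Corollary 3.4** (Convergence of `TBRVI`). *Let $\alpha=1/2$, let $\eta\ge1$ be non-resonant, and let Assumption 2.1 hold. Choose stepsizes as in Condition 1 of Ouhamma and Kamgarpour (2024), with $c_0$ sufficiently small. Then, in self-play, for all $T$ and all sufficiently large $K$,*
$$\mathbb E\,\|\pi_{T,K}-\pi_\eta\|\le C\Big((T+1)\rho^T+\frac{\log K}{\sqrt K}\Big),$$
*where $C$ depends only on the game, $\eta$ and the stepsizes.*

The next theorem shows that the exceptions are real.

**Theorem 3.5** (Sharpness).

- (a) **Width.** *For $\alpha\in(0,1]$, $S\ge2$ and any $\gamma$, some two-action MDP with $S$ states has at least three smoothed equilibria on a set of $\eta$ of logarithmic measure at least $(S-1)\big(\frac\alpha4\log\frac\gamma{1-\gamma}-\log36\big)$.*
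- (b) **Cycles.** *Let $\alpha=1/2$ and $\gamma>35/37$. For every large $\eta$, there is a two-state, two-action MDP in which $v_{t+1}=\mathcal B_\eta(v_t)$, started at zero, alternates between two distinct policies. These policies do not depend on $\eta$.*
- (c) **Log-barrier.** *For $\alpha=0$, one fixed game with four states and two actions per player has at least three smoothed equilibria for all large $\eta$.*
- (d) **Number of windows.** *Let $\alpha=1/2$. For every $k$ there is a $\gamma<1$ with the following property. For every $L$, some two-state game with $O(k)$ actions has at least three smoothed equilibria at each of $2^k$ values of $\eta$, any two of which differ by a factor of at least $L$.*

For two actions and fixed $\alpha$, part (a) and Corollary 3.3 determine the worst-case logarithmic measure of the exceptional set: it is $\Theta(S\log\frac1{1-\gamma})$ as $\gamma\to1$.

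By part (d), $2^{\Omega(A)}$ windows are needed even if $\Lambda$ is replaced by an arbitrary function of $A$ and $\gamma$. For large $L$, Corollary 3.3 places non-resonant values between them. Uniqueness can therefore be lost and regained exponentially often as a single game is cooled.

**Comparison with state-of-the-art.** Littman and Szepesvári (1996) proved convergence for non-expansive backups, and $f$ is not one. Perkins and Precup (2002) obtained uniqueness for one player when the policy map has a small Lipschitz constant, which is a high-temperature condition. Zhang and Mazumdar (2025) gave contraction conditions for a related risk-averse operator.

For zero-sum Markov games at a fixed low temperature, the best guarantees we know for this backup are the error bands of Sayin et al. (2021), Chen et al. (2023; 2024), and Ouhamma and Kamgarpour (2024). Low-temperature uniqueness appears to be new even for softmax. Cai et al. (2023) and Zhang (2026) proved last-iterate duality-gap rates for other algorithms under strong reachability. We claim no improvement of such rates, since our results concern the existence and identity of a limit.

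## 4. Proof sketch

In the variable $u=\eta(v-v_*)$, the operator $\mathcal B_\eta$ becomes
$$F(u)(s)=f\big(\eta G_s+U_s(u)\big),\qquad U_s(u)_{ab}=\gamma\sum_{s'}P(s'|s,a,b)\,u(s'),\tag{1}$$
where $\|U_s(u)\|\le\gamma\|u\|$. We must therefore understand $f(N+U)=x^\top Ny+x^\top Uy$ for a possibly huge matrix $N$ of value zero. The second term is at most $\|U\|$ in absolute value. The task is to show that the first is negligible.

### 4.1. A bilinear inequality

Call a matrix $\Lambda$-*gapped* if none of its nonsingular square submatrices $M$ has $\|M^{-1}\|\in[1/\Lambda,\Lambda]$. Thus $\eta$ is non-resonant exactly when every $\eta G_s$ is $\Lambda$-gapped. The next two lemmas hold for $\alpha\in(0,1]$ and any $\Lambda\ge1$, with
$$\omega=1-\alpha/2,\qquad\delta=A^2\Lambda^{-\alpha/4}.$$

**Lemma 4.1** (Gapped matrices). *Let $N\in\mathbb R^{m\times n}$ be $\Lambda$-gapped and let $C\ge1$. Suppose that $\|\xi\|,\|\zeta\|\le1$ and that, for all $a,b$,*
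$$|\xi_a|^\omega\,|(N\zeta)_a|\le C,\qquad|\zeta_b|^\omega\,|(N^\top\xi)_b|\le C.$$
*Then $|\xi^\top N\zeta|\le C^2\delta$.*

The proof pivots on a submatrix of maximal weighted volume. This device comes from low-rank approximation (Goreinov and Tyrtyshnikov, 2001). The picture of a regularization path that is simple outside finitely many scales goes back to Vavasis and Ye (1996).

### 4.2. Stage-game estimates

The optimality conditions of the stage game supply the hypotheses of Lemma 4.1. We apply it to the equilibrium, and then to the derivative of the equilibrium with respect to the inverse temperature.

**Lemma 4.2** (Size and slope). *Let $N$ be $\Lambda$-gapped with $\mathrm{val}(N)=0$. Then*
$$|f(N+U)|\le\|U\|+\min\big\{A,\ (2\|U\|+4A)^2\delta\big\}\qquad\text{for all }U,\tag{2}$$
$$\|\nabla f(N+U)\|_1\le1+4\|U\|+40\sqrt{A^3\delta}\qquad\text{if }\|U\|\le1.\tag{3}$$

Inequality (2) drives every orbit into a small ball, and (3) makes $F$ a contraction on that ball. Appendices A and B give the details.

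## 5. Conclusion

Smoothed value iteration converges without any exchange of entropies, except when the temperature matches a payoff scale of the game. These scales are given by the square submatrices of the advantage matrices, and exponentially many of them can matter.

The critical values depend on $v_*$, so the players cannot list them in advance, and we have not optimized the exponent in $\Lambda$. We leave open whether the total logarithmic measure of the temperatures with several equilibria, as opposed to the number of windows, can be exponential in $A$.

## A. Supporting lemmas

### A.1. The stage game

In this subsection $\alpha\in[0,1]$. Since $2-\alpha=2\omega\le1+\omega^2\le2$ and $\omega^2\ge1/4$,
$$0\le h'(t)\le\min\{1/t,\ 4t^{-\omega^2}\}\qquad\text{for }t\in(0,1].\tag{4}$$
The saddle point $(x,y)=z(Q)$ is characterized by
$$Qy+h'(x)=\lambda_1\mathbf 1,\qquad Q^\top x-h'(y)=\lambda_2\mathbf 1\tag{5}$$
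for scalars $\lambda_1,\lambda_2$. Pairing these equations with $x$ and $y$ and using (4) gives
$$f(Q)-A\le\lambda_2\le\min_b(Q^\top x)_b\le\mathrm{val}(Q)\le\max_a(Qy)_a\le\lambda_1\le f(Q)+A.\tag{6}$$

Let $D_x=\mathrm{diag}(x_a^{-2\omega})$, and define $D_y$ likewise. Suppose that zero-sum vectors $x',y'$ make $Qy'-D_xx'$ and $Q^\top x'+D_yy'$ constant vectors. Pairing with $x'$ and $y'$ gives $x'^\top D_xx'+y'^\top D_yy'=0$, so $x'=y'=0$. By the implicit function theorem, $z$ and $f$ are smooth. Define
$$(\dot x,\dot y)=\frac{d}{d\theta}z(\theta Q)\Big|_{\theta=1},\qquad\nu=\big(\dot x^\top D_x\dot x+\dot y^\top D_y\dot y\big)^{1/2}.$$

**Lemma A.1.** *The following hold, together with their counterparts for the other player.*

1. $\nabla f(Q)=xy^\top+\dot xy^\top+x\dot y^\top$.
2. $|\dot x_a|\le\nu x_a^\omega$ *and* $\|\dot x\|_1\le\nu$.
3. $\nu^2=\dot x^\top Qy-x^\top Q\dot y$ *and* $\nu\le4A$.
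4. $|(Q^\top\dot x)_b|\le25A^2y_b^{-\omega}$.

*Proof.* 1) Let $\Phi(Q)$ be the saddle value. The envelope theorem gives $\nabla\Phi=xy^\top$, so $f(Q)=\langle\nabla\Phi(Q),Q\rangle$. Differentiate and use the symmetry of $\nabla^2\Phi$.

2) The first bound follows from the definition of $\nu$. The second follows from Cauchy–Schwarz and $\sum_ax_a^{2\omega}\le1$.

3) Differentiating (5) shows that
$$Qy+Q\dot y-D_x\dot x\quad\text{and}\quad Q^\top x+Q^\top\dot x+D_y\dot y\quad\text{are constant vectors.}\tag{7}$$
Pair them with $\dot x$ and $\dot y$ and subtract to obtain the identity. By (5), it also reads $\nu^2=-\langle h'(x),\dot x\rangle-\langle h'(y),\dot y\rangle$. Since $t^\omega h'(t)\le4$, Cauchy–Schwarz gives $\nu\le4\sqrt{2A}\le4A$.

4) By (5) and (7), $Q^\top\dot x=c\mathbf 1-e$ for a scalar $c$, where $e=h'(y)+D_y\dot y$. We have $|e_b|\le(4+\nu)y_b^{-\omega}\le6Ay_b^{-\omega}$. Pairing with $y$ yields
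$$|c|\le|\langle h'(x),\dot x\rangle|+|\langle y,e\rangle|\le4A\nu+6A^2\le22A^2.$$
Finally, $22A^2+6A\le25A^2$. □

### A.2. Proof of Lemma 4.1

Delete the rows with $\xi_a=0$ and the columns with $\zeta_b=0$. This preserves the hypotheses and $\xi^\top N\zeta$. Put $\kappa=\Lambda^{\alpha/4}$. Among row sets $I$ and column sets $J$ of equal size, choose a pair maximizing
$$\kappa^{|I|}\,|\det N_{IJ}|\prod_{a\in I}|\xi_a|\prod_{b\in J}|\zeta_b|,$$
where the empty pair has weight $1$. Then $M=N_{IJ}$ is nonsingular or empty. Let $\Sigma$ be its Schur complement in $N$. Block elimination gives
$$\xi^\top N\zeta=\sum_{a\in I,\,b\in J}(N^\top\xi)_b\,(M^{-1})_{ba}\,(N\zeta)_a+\sum_{a\notin I,\,b\notin J}\xi_a\Sigma_{ab}\zeta_b.\tag{8}$$

For $a\notin I$ and $b\notin J$, maximality gives
$$|\Sigma_{ab}|=\frac{|\det N_{I\cup a,\,J\cup b}|}{|\det M|}\le\frac1{\kappa|\xi_a\zeta_b|}.$$
Each term of the second sum is therefore at most $1/\kappa$ in absolute value.

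For $a\in I$ and $b\in J$, Cramer's rule and maximality give
$$|(M^{-1})_{ba}|=\frac{|\det N_{I\setminus a,\,J\setminus b}|}{|\det M|}\le\kappa|\xi_a\zeta_b|.$$
In particular $\|M^{-1}\|\le\kappa\le\Lambda$. Because $N$ is gapped, this forces $\|M^{-1}\|<1/\Lambda$. Interpolating between the two bounds,
$$|(M^{-1})_{ba}|\le(\kappa|\xi_a\zeta_b|)^\omega\Lambda^{-\alpha/2}\le|\xi_a\zeta_b|^\omega/\kappa.$$
Each term of the first sum is therefore at most $C^2/\kappa$ in absolute value. Since (8) has at most $A^2$ terms, the lemma follows. □

### A.3. Proof of Lemma 4.2

Let $Q=N+U$ and $(x,y)=z(Q)$. We have $|\mathrm{val}(Q)|\le\|U\|$. Hence (6) gives $|f(Q)|\le\|U\|+A$ and $|\lambda_1|,|\lambda_2|\le\|U\|+2A$. By (4) and (5),
$$|(Ny)_a|\le(2\|U\|+4A)\,x_a^{-\omega^2},\qquad|(N^\top x)_b|\le(2\|U\|+4A)\,y_b^{-\omega^2}.\tag{9}$$
Lemma 4.1 with $(\xi,\zeta)=(x,y)$ gives $|x^\top Ny|\le(2\|U\|+4A)^2\delta$. This proves (2).

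Now let $\|U\|\le1$, and take $\xi=\dot x/(4A)$ and $\zeta=y$. Lemma A.1 gives $|\xi_a|\le x_a^\omega$, so (9) yields $|\xi_a|^\omega|(Ny)_a|\le5A$. It also gives
$$y_b^\omega|(N^\top\xi)_b|\le\frac{25A^2+\nu}{4A}\le7A.$$
By Lemma 4.1, $|\dot x^\top Ny|\le196A^3\delta$. The same bound holds for $|x^\top N\dot y|$ by symmetry. Lemma A.1 now gives
$$\nu^2\le392A^3\delta+2\nu\|U\|,$$
and so $\nu\le2\|U\|+20\sqrt{A^3\delta}$. Since $\|\nabla f(Q)\|_1\le1+2\nu$, we obtain (3). □

## B. Convergence analysis

We prove Theorem 3.2 for the map $F$ in (1). Write $\epsilon=1-\gamma$ and $r=\epsilon/16$. Our choice of $\Lambda$ gives $\delta=\epsilon^5/(2^{15}A^3)$, so
$$40\sqrt{A^3\delta}\le\frac\epsilon4,\qquad\delta':=\frac{144A^2\delta}{\epsilon^2}\le\frac{\epsilon^2r}8.$$

**Far from the origin.** By (2),
$$\|F(u)\|\le\gamma\|u\|+\delta'\qquad\text{if }\|u\|\le4A/\epsilon,\tag{10}$$
and $\|F(u)\|\le\gamma\|u\|+A$ for all $u$. Together these give
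$$\|F(u)\|\le(\gamma+\epsilon/4)\|u\|\qquad\text{if }\|u\|\ge r.\tag{11}$$

**Near the origin.** By (10), $F$ maps the ball $\{\|u\|\le r\}$ into itself. By (3), its Lipschitz constant there is at most $\gamma(1+4r+\epsilon/4)\le\rho$. It therefore has a fixed point $u_\eta$ in the ball, and $\|F(u)-u_\eta\|\le\rho\|u-u_\eta\|$ throughout the ball. Applying (10) at $u_\eta$ gives
$$\|u_\eta\|\le\delta'/\epsilon\le\epsilon r/8.\tag{12}$$

**Combination.** For $\|u\|>r$, inequalities (11) and (12) give
$$\|F(u)-u_\eta\|\le\rho\|u\|-\frac{\epsilon r}4+\|u_\eta\|\le\rho\|u-u_\eta\|+2\|u_\eta\|-\frac{\epsilon r}4\le\rho\|u-u_\eta\|.$$
The inequality thus holds everywhere, which excludes any other fixed point. Setting $v_\eta=v_*+u_\eta/\eta$ completes the proof. □

## C. Proof of corollaries

### C.1. Proof of Corollary 3.3

Each window has logarithmic measure $2\log\Lambda$. An $m\times n$ matrix has $\binom{m+n}m-1<4^A$ nonempty square submatrices. In an MDP or a turn-based game, each $G_s$ has identical rows or identical columns, so it contributes at most $A$ critical values. This proves part 1.

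As $\eta\to\infty$, every $\eta G_s$ is eventually $\sqrt\eta$-gapped. We may then use (12) with $\sqrt\eta$ in place of $\Lambda$, which gives $u_\eta\to0$.

Fix $s$, and write $U=U_s(u_\eta)$, $Q=\eta G_s+U$ and $(x,y)=\pi_\eta(s)$. By (6), the duality gap of $(x,y)$ in $G_s$ is at most $(2A+2\|U\|)/\eta$. Every limit point is therefore an optimal pair. For any optimal pair $(x^*,y^*)$, adding the two saddle inequalities gives
$$\mathcal H(x^*)+\mathcal H(y^*)-\mathcal H(x)-\mathcal H(y)\le x^\top Qy^*-x^{*\top}Qy\le2\|U\|\to0.$$
Thus every limit point maximizes the total entropy over the product of the two optimal sets. The maximizer is unique by strict concavity. Playing it at each state is a Nash equilibrium (Shapley, 1953). □

### C.2. Proof of Corollary 3.4

Constants $C$ may change from line to line. For an episode $t$ and a state $s$, put $X^1=\mathcal T(v^1_t)(s)$, $X^2=-\mathcal T(-v^2_t)(s)^\top$ and $\bar q^i=X^i\pi^{-i}_{t,K}(s)$. Define
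$$d_t=\|v^1_t+v^2_t\|,\qquad e_t=\max_{s,i}\big(\|q^i_{t,K}(s)-\bar q^i\|+\|\pi^i_{t,K}(s)-\mathrm{Ts}(\bar q^i)\|\big).$$
We use the inner-loop analysis of Ouhamma and Kamgarpour (2024) at fixed $\eta$. Their Lemma B.6 bounds all value and $q$ estimates by $1/(1-\gamma)$. Their Equations (29) and (31), with the quadratic growth bound in the proof of their Lemma C.4, give
$$\mathbb E_t[e_t^2]\le C\Big(\frac{\log^2K}K+d_t^2\Big),\qquad\mathbb E[d_t]\le C\Big(\rho^t+\frac{\log K}{\sqrt K}\Big),$$
where $\mathbb E_t$ conditions on the earlier episodes. By Jensen's inequality, $\mathbb E[e_t+d_t]\le C(\rho^t+\log K/\sqrt K)$.

We also need a stability bound. Suppose that $\hat x=\mathrm{Ts}(X\hat y+g^1)$ and $\hat y=\mathrm{Ts}(-X^\top\hat x+g^2)$. Subtract (5) for $\eta X$ from the optimality conditions of $(\hat x,\hat y)$, and pair with the differences of the strategies. The bilinear terms cancel and $-h''\ge1$, so
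$$\|(\hat x,\hat y)-z(\eta X)\|_2\le\eta\|(g^1,g^2)\|_2.\tag{13}$$
The pair $(\mathrm{Ts}(\bar q^1),\mathrm{Ts}(\bar q^2))$ satisfies these hypotheses with $X=X^1$ and $\|g^i\|\le C(e_t+d_t)$. Hence
$$\|\pi_{t,K}(s)-z(\eta X^1)\|\le C(e_t+d_t),\qquad\|v^1_{t+1}-\mathcal B_\eta(v^1_t)\|\le C(e_t+d_t).$$
Theorem 3.2 now gives
$$\|v^1_{t+1}-v_\eta\|\le\rho\|v^1_t-v_\eta\|+C(e_t+d_t).$$
Take expectations and iterate. To pass from values to policies, note that (13) also gives $\|z(\eta X^1)-\pi_\eta(s)\|\le C\|v^1_t-v_\eta\|$. □

## D. Necessity of the windows: proof of Theorem 3.5

Suppose a player has two actions. She gives one of them probability $p$ exactly when its payoff deficit, multiplied by $\eta$, equals
$$d(p)=h'(p)-h'(1-p)=\int_p^{1-p}\tau^{\alpha-2}\,d\tau.$$
Let $\ell(e)=e\,d^{-1}(e)$ be her expected loss at scaled deficit $e$.

### D.1. Width: part (a)

We use a variant of the example of Asadi and Littman (2017). Let $\Gamma=\gamma/(1-\gamma)$. We may assume $\Gamma^{\alpha/4}>36$, since the claim is empty otherwise.

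At each state $j=1,\dots,S-1$, the player either stays with reward $0$ or pays $\Gamma^{-j}$ to enter an absorbing state with reward $0$. In the variable $e=\eta(\gamma v(j)+\Gamma^{-j})$, the fixed-point equation at $j$ is
$$\eta\,\Gamma^{-j}=\varphi(e):=e+\Gamma\ell(e).$$
It always has a solution, because $\varphi(0)=0$ and $\varphi(\infty)=\infty$.

Since $d(1/4)\ge\log3>1$, we have $\varphi(1)>\Gamma/4$. By (4), $d(p)\le4p^{-\omega}$. For $e\ge4$ this gives $\ell(e)\le4(4/e)^{1/\omega-1}\le8e^{-\alpha/2}$, and so $\varphi(\sqrt\Gamma)\le9\Gamma^{1-\alpha/4}$. There are therefore at least three solutions whenever
$$9\Gamma^{1-\alpha/4}<\eta\,\Gamma^{-j}<\Gamma/4.$$
These $S-1$ intervals are disjoint, and each has logarithmic measure $\frac\alpha4\log\Gamma-\log36$. □

### D.2. Mirror games: parts (b) and (c)

A *mirror game* has two states $\pm$ with the same reward matrix $Q_0/\eta$. Action pairs in a set $E$ switch the state, and all other pairs keep it. Let $\phi(t)=f(Q_0+t\mathbf 1_E)$ and $\mu=\gamma(1-2\phi'(0))$.

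**Lemma D.1.** *If $\mu>1$, then $\mathcal B_\eta$ has at least three fixed points. If $\mu<-1$, it has an orbit of period two along which $v(+)-v(-)$ alternates in sign.*

*Proof.* Let $w=\eta(v(+)-v(-))$ and $\sigma=\eta(v(+)+v(-))$. The operator acts by
$$w\mapsto\psi(w):=\gamma w+\phi(-\gamma w)-\phi(\gamma w),\qquad\sigma\mapsto\gamma\sigma+\phi(\gamma w)+\phi(-\gamma w).$$
The map $\psi$ is odd and $\psi'(0)=\mu$. The function $t\mapsto\mathrm{val}(Q_0+t\mathbf 1_E)$ is nondecreasing and 1-Lipschitz, so (6) gives $|\psi(w)|\le\gamma|w|+2A$.

Hence some $w_0>0$ satisfies $\psi(w_0)=w_0$ if $\mu>1$, and $\psi(w_0)=-w_0$ if $\mu<-1$. The update of $\sigma$ is a contraction that depends on $w$ only through $|w|$. Taking its fixed point, for $w\in\{0,\pm w_0\}$, proves both claims. □

**Part (b).** Take $n=1$ and $Q_0=(4\sqrt{10}/3,\,0)^\top$, and let $E$ be the first action. Then $x=(9/10,1/10)$, and (7) gives
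$$\dot x_1=\frac{4\sqrt{10}/3}{x_1^{-3/2}+x_2^{-3/2}}=\frac9{70}.$$
By Lemma A.1, $\phi'(0)=x_1+\dot x_1=36/35$. Thus $\mu=-37\gamma/35<-1$.

Let $v^\circ$ lie on the resulting cycle. Following Ng et al. (1999), replace the rewards at $s$ by $\mathcal T(v^\circ)(s)-v^\circ(s)$. The new rewards are $O(1/\eta)$, hence admissible for large $\eta$. The new operator is $v\mapsto\mathcal B_\eta(v+v^\circ)-v^\circ$, so zero lies on its cycle. The scaled deficit of the second action alternates between $4\sqrt{10}/3\pm\gamma w_0$, independently of $\eta$. □

**Part (c).** Let $\alpha=0$ and $a,b\in\{0,1\}$. Take $Q_0(a,b)=\frac{15}4(a-b)$ and $E=\{(0,0)\}$. Then $x_0=y_0=1/5$ and $\dot x_0=\dot y_0=-12/85$. Lemma A.1 gives $1-2\phi'(0)=439/425$.

We now produce the rewards $Q_0/\eta$ from the smoothing itself. Add absorbing states $s_+$ and $s_-$ with rewards $1-b$ and $a-1$. At any fixed point, $\eta v(s_\pm)=\pm\ell(\eta)/(1-\gamma)$. For the log-barrier, $\ell(\eta)\to1$.

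Set $\gamma=0.995$ and $\kappa=\frac{15}4(1-\gamma)/\gamma$. Give the mirror states reward zero. From them, move to $s_\pm$ with probability $\kappa(1\pm(a-b))/2$, and otherwise follow the mirror transitions.

The fixed-point equations at the mirror states are then those of a mirror game with matrix $\ell(\eta)Q_0$ and discount $\gamma(1-\kappa)=0.97625$. This exceeds $425/439$, so by continuity $\mu>1$ for all large $\eta$. □

### D.3. Exponentially many windows: part (d)

We build a small linear program with exponentially many scales and embed it in a matrix game. Doubling the number of scales with a constant number of new constraints is in the spirit of Allamigeon et al. (2018). Here we also need the probabilities involved to stay fixed while the scales separate.

**Step 1: a convex staircase.** Put $B=800$. For a convex $W\ge0$ with $W(0)=0$, call $p>0$ *regular* if $W(Bp)<2B\,W(p)$.

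We claim that for each $k$ there is a set $\mathcal P_k\subset[2,\infty)$ of size $2^k$ such that, for every $L'>1$, some $g:\mathbb R^2\to[0,\infty)$ has these properties:

1. It is convex, positively homogeneous, and zero on the cone $Z=\{(p,q):0\le p\le q\}$.
2. Its epigraph is the projection of a polyhedron with $O(k)$ variables and inequalities.
3. All points of $\mathcal P_k$ are regular for $W=g(\cdot,1)$, and $W(p')>L'W(p)$ whenever $p<p'$ lie in $\mathcal P_k$.

For $k=0$, take $\mathcal P_0=\{2\}$ and $g(p,q)=\max\{p-q,0\}$.

Given $\mathcal P_k$ and $g$, put $D=B\max\mathcal P_k$ and $\mathcal P_{k+1}=\mathcal P_k\cup D\mathcal P_k$. Let $c$ be a Lipschitz constant of $g$ for $\|\cdot\|$. For $\tau\in(0,1)$, define
$$g^+(p,q)=\min_{w:\ (p,Dq)-w\in Z}\Big\{\max\{\tau g(w),\ g(w)-\tau cDq\}+\tau c\,\|w-\tau(p,q)\|\Big\}.$$
This function is finite, nonnegative, convex and homogeneous. Its epigraph is described by one copy of the epigraph of $g$ and a constant number of further variables and inequalities. It behaves like $g$ on two different scales.

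- *If $0\le p\le Dq$, then $g^+(p,q)=\tau^2g(p,q)$.* The lower bound follows from the Lipschitz property. It is attained at the feasible point $w=\tau(p,q)$, because $g(p,q)\le cDq$. In particular, $g^+$ vanishes on $Z$.
- *As $\tau\to0$, $g^+(p,1)\to g(p,D)=D\,W(p/D)$.* Every feasible $w$ has $g(w)\ge g(p,D)$ by subadditivity, which gives the lower bound. The choice $w=(p,D)$ gives the upper bound.

The first statement preserves property 3 on $\mathcal P_k$. The inequalities in that property are strict, so the second gives it on $D\mathcal P_k$ for small $\tau$. The values on $\mathcal P_k$ tend to zero, while those on $D\mathcal P_k$ have positive limits. This proves the claim.

**Step 2: rapid drops.** Rescale the argument of $W$, by a factor independent of $L'$, so that the $2^k$ regular points $p_j$ are at most $1/(2B)$. Put $p_j'=Bp_j/2\le1/4$. Let $p(\eta)$ be the unique maximizer on $[0,1]$ of
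$$J_\eta(p)=h(p)+h(1-p)-\eta W(p).$$
Choose subgradients $\sigma_j$ and $\sigma_j'$ of $W$ at $p_j$ and $p_j'$. Convexity and regularity give
$$0<W(p_j)/p_j\le\sigma_j\le\sigma_j'\le4W(p_j)/p_j.\tag{14}$$
Set $\eta_j=d(p_j)/\sigma_j$ and $\eta_j'=d(p_j')/\sigma_j'$. Then $\eta_j'<\eta_j$, $p(\eta_j)=p_j$ and $p(\eta_j')=p_j'$.

For $\alpha=1/2$ and $p\le1/4$, we have $0.8\sqrt p\le p\,d(p)\le2\sqrt p$. Therefore
$$\frac{\eta_jp_j}{\eta_j'p_j'}\le10\sqrt{p_j/p_j'}=\frac12.\tag{15}$$

**Step 3: embedding in a matrix.** By property 2, for $p\in[0,1]$ we can write
$$W(p)=\min\{w_1:\ w\ge0,\ c_i(p,w)\le0\text{ for all }i\},$$
with $O(k)$ variables and $O(k)$ affine constraints that include upper bounds on $w$. Indeed, $W$ is piecewise linear, so optimal solutions can be chosen in a bounded set. We then translate the auxiliary coordinates to make them nonnegative.

Fix a small $\varepsilon>0$. Parametrize the strategies of player 1 as $x=(x_0,p,\varepsilon w)$, so that $p$ is the probability of her action $1$. Give player 2 an idle action $0$ and one action for each constraint. The payoff
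$$-w_1-\frac1\varepsilon\sum_{i\ge1}y_i\big(c_i(p,w)-\sqrt\varepsilon\big)$$
is affine in each player's strategy. It therefore equals $x^\top Q_\varepsilon y$ for a matrix $Q_\varepsilon$ with $O(k)$ rows and columns.

Let $p_\varepsilon(\eta)$ be the probability of action $1$ in $z(\eta Q_\varepsilon)$. We show that $p_\varepsilon(\eta)\to p(\eta)$ as $\varepsilon\to0$, for each fixed $\eta$. The equilibrium strategy of player 1 maximizes
$$\Psi(x)=\mathcal H(x)+\min_y\{\eta\,x^\top Q_\varepsilon y-\mathcal H(y)\}+h(1).$$
Take $p\in(0,1)$ and an optimal $w$ for it. Each non-idle action then costs player 2 at least $\varepsilon^{-1/2}$ more than the idle one, so $\Psi(x)\to J_\eta(p)$. Hence $\liminf_{\varepsilon\to0}\max\Psi\ge\max J_\eta$.

On the other hand, restricting $y$ to pure actions gives, for every $x$,
$$\Psi(x)\le\mathcal H(x)-\eta w_1-\frac\eta\varepsilon\max_i\big(c_i(p,w)-\sqrt\varepsilon\big)^+.$$
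Since $\mathcal H$ is bounded and $w_1\ge0$, the constraint violations of the maximizers tend to zero. In particular, their $w$ stays bounded. Any limit point $(\bar p,\bar w)$ is therefore feasible and satisfies $J_\eta(\bar p)\ge\max J_\eta$. This forces $\bar p=p(\eta)$.

**Step 4: conclusion.** By (15), for small $\varepsilon$ and every $j$,
$$\eta_j\,p_\varepsilon(\eta_j)-\eta_j'\,p_\varepsilon(\eta_j')\le-\eta_jp_j/2.$$
By the mean value theorem, the derivative of $\eta\,p_\varepsilon(\eta)$ is at most $-p_j/2$ at some $\hat\eta_j\in(\eta_j',\eta_j)$.

Consider the mirror game with rewards $Q_\varepsilon$ in which action $1$ of player 1 switches the state. By Lemma A.1, $\phi'(0)$ is exactly this derivative. At $\hat\eta_j$ we thus have $\mu\ge\gamma(1+p_j)$.

Choose $\gamma>1/(1+\min_jp_j)$, which depends only on $k$. Lemma D.1 gives three smoothed equilibria at each $\hat\eta_j$.

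By (14), $\hat\eta_jW(p_j)$ lies between positive constants independent of $L'$. Taking $L'$ large therefore separates the $\hat\eta_j$ by factors of at least $L$. Finally, scaling the rewards into $[-1,1]$ multiplies all the $\hat\eta_j$ by a common factor. □

**Remark D.2.** Reachability does not remove these examples. The games in (b) and (d) satisfy Assumption 2.1. In (a) and (c), choose any $\tilde\gamma\in(\gamma,1)$ as the discount factor and jump to a uniform state with probability $1-\gamma/\tilde\gamma$. This adds the same scalar to every matrix $\mathcal T(v)(s)$. It preserves the smoothed equilibria and makes every transition probability positive.
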